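# Optimal Diffusion Posterior Sampling Beyond the Duality Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many likelihood evaluations are needed, uniformly in the dimension, to sample a multimodal posterior with a Lipschitz log-likelihood. Let $\kappa$ be the condition number, which is the cost of rejection sampling from the prior. Suppose that the prior and the posterior are $\alpha$-semi-log-concave and that the prior satisfies Talagrand's inequality with constant $C$, and put $\lambda=\alpha C$. For every $\lambda>1$ we prove that the optimal cost is $\kappa^{\theta+o(1)}$, where $\theta=\lambda/4$ if $\lambda\le2$ and $\theta=1-1/\lambda$ if $\lambda\ge2$. It is attained by a denoising sampler that regenerates from the prior. The sampler needs no isoperimetric assumption on the posterior or on its smoothing, and its cost is polylogarithmic in the inverse accuracy. For log-Sobolev priors, including Gaussian ones, the exponent improves to $(\sqrt{1+\lambda}-1)/(\sqrt{1+\lambda}+1)$, and no algorithm achieves less than $\lambda/(1+\lambda)$ times this value. On the same class, Langevin dynamics can have relaxation time $\kappa^{\lambda-o(1)}$.

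## 1 Introduction

A Bayesian inverse problem asks for the conditional law of a signal $X\in\mathbb R^d$ given a noisy measurement $y$ of $\mathcal F(X)$. Write $\pi$ for the prior and $\ell$ for the negative log-likelihood of $y$, normalized to be nonnegative. The posterior is

$$
q(dx)=Z^{-1}e^{-\ell(x)}\pi(dx),\qquad Z=\int e^{-\ell}\,d\pi .
$$

When $\inf\ell=0$, the number $\kappa=1/Z$ is the *condition number* of Purohit et al. (2024) and Chang et al. (2025). Each evaluation of $\ell$ requires a run of the forward model $\mathcal F$, and rejection sampling from the prior uses $\kappa$ evaluations on average. This holds in every dimension and for any number of modes, so it is the baseline that a multimodal sampler has to beat.

Diffusion Monte Carlo methods approach multimodality by adding Gaussian noise and then sampling the denoising distribution (Huang et al., 2024; Grenioux et al., 2024). Chang et al. (2025) developed this approach for posteriors. If $q$ is $\alpha$-semi-log-concave, denoising is a log-concave problem as long as the noise variance is below $1/\alpha$. If $\int e^{|x|^2/V^2}d\pi\le C_{\rm SG}$, the smoothed posterior satisfies a log-Sobolev inequality once the variance exceeds $2V^2$. Their duality theorem makes the two ranges meet under the condition $2\alpha V^2<1$. We call this condition the *duality window*.

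Inside the window, however, the posterior itself satisfies a log-Sobolev inequality, by a theorem of Wang (2001). Moreover, the bound on the warm-start time is a power of $\kappa C_{\rm SG}$ with exponent greater than four, which exceeds the cost of rejection sampling. Two questions therefore remain:

- *Can denoising provably beat both rejection sampling and Langevin dynamics on multimodal posteriors, with no restriction on $\alpha$?*
- *What is the smallest power of $\kappa$ that any algorithm can achieve?*

### 1.1 Contributions

The answers involve the exponents

$$
\theta_{\rm T}(\lambda)=\begin{cases}\lambda/4,&0<\lambda\le2,\\ 1-1/\lambda,&\lambda\ge2,\end{cases}
\qquad\quad
\theta_{\rm LS}(\lambda)=\frac{\sqrt{1+\lambda}-1}{\sqrt{1+\lambda}+1}.
\tag{1.1}
$$

Both are smaller than one for every $\lambda$.

(i) We introduce a denoising sampler whose mixing is controlled by the *overlap* of the smoothed posterior with the smoothed prior. Its cost is $\kappa^{\theta_{\rm T}(\lambda)+o(1)}$ for Talagrand priors and $\kappa^{\theta_{\rm LS}(\lambda)+o(1)}$ for log-Sobolev priors, independently of the dimension. Finite mixtures of such priors are also covered (Theorem 4.2).

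(ii) We prove that $\theta_{\rm T}(\lambda)$ is the optimal exponent over all algorithms for every $\lambda>1$. For Gaussian priors we prove the lower bound $\frac{\lambda}{1+\lambda}\theta_{\rm LS}(\lambda)$, and we show that the optimal exponent is of order $\lambda$ for $\lambda\le1$ (Theorem 4.4).

(iii) Under the sub-Gaussian tail condition of Chang et al. (2025), the same sampler has exponent $\alpha V^2/8$, whatever the value of $\alpha V^2$. Inside the duality window this is less than $1/16$ (Corollary 4.3).

Table 1 compares the exponents for a standard Gaussian prior.

| Method | Exponent of $\kappa$ | $\lambda=3$ | $\lambda=8$ |
|---|---|---|---|
| Langevin on $q$ or on its smoothing (Remark 4.5) | at least $\lambda$ | $3$ | $8$ |
| Rejection from the prior | $1$ | $1$ | $1$ |
| Rejection from a log-concave tempering (Remark 4.5) | $\lambda/(1+\lambda)$ | $3/4$ | $8/9$ |
| **This paper** | $\theta_{\rm LS}(\lambda)$ | $1/3$ | $1/2$ |
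| Lower bound for all algorithms | $\frac{\lambda}{1+\lambda}\theta_{\rm LS}(\lambda)$ | $1/4$ | $4/9$ |

*Table 1. Cost exponents for $\pi=N(0,I_d)$ and a $\lambda$-semi-log-concave posterior.*

### 1.2 Notation and Organization

We write $|\cdot|$ for the Euclidean norm, $t_+=\max(t,0)$, $\Phi$ for the standard normal distribution function, and $\varphi_\sigma$ for the density of $N(0,\sigma^2I_d)$. The vector $\xi$ is always standard Gaussian. For a measure $\mu$, put $\mu_\sigma=\mu*\varphi_\sigma$. The symbols $\rm TV$, $\rm KL$, $\chi^2$ and $W_2$ have their usual meanings. A probability measure $\mu$ satisfies *Talagrand's inequality* $\mathrm T_2(C)$, respectively the *log-Sobolev inequality* $\mathrm{LSI}(C)$, if

$$
W_2^2(\nu,\mu)\le2C\,\mathrm{KL}(\nu\|\mu)\ \text{ for all }\nu,\qquad\text{respectively}\qquad
\mathrm{Ent}_\mu(f^2)\le2C\int|\nabla f|^2d\mu\ \text{ for all }f .
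$$

Section 2 gives the assumptions and the cost model. Section 3 describes the sampler. Section 4 states the upper and lower bounds, and Section 5 discusses what remains open. Related work and all proofs are in the appendices.

## 2 Preliminaries

### 2.1 Assumptions

Let $\pi\propto e^{-U}$, where $U:\mathbb R^d\to(-\infty,\infty]$.

**Assumption 1 (Semi-log-concavity).** For some $\alpha>0$, the functions $U+\frac\alpha2|\cdot|^2$ and $U+\ell+\frac\alpha2|\cdot|^2$ are convex.

**Assumption 2 (Likelihood).** The function $\ell$ is nonnegative and $G$-Lipschitz, and $Z\ge1/\kappa$ for a given $\kappa\ge2$.

From now on $\kappa$ is only an upper bound on $1/Z$. The evidence $Z$ is unknown to the algorithm.

For a semi-log-concave prior and Gaussian noise, both assumptions hold whenever $\mathcal F$ and its first two derivatives are bounded. The linear model $\ell=\frac12|y-Ax|^2$ is covered by continuing $r\mapsto r^2/2$ linearly beyond the level $\log(\kappa/\varepsilon)$. This keeps $\ell$ convex, gives $G=\|A\|\sqrt{2\log(\kappa/\varepsilon)}$, and changes $q$ by at most $\varepsilon$ in total variation.

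Talagrand's inequality is weaker than the log-Sobolev inequality and is equivalent to dimension-free Gaussian concentration (Gozlan, 2009). It is thus a natural replacement for the tail constant $C_{\rm SG}$, which grows exponentially with $d$ even for a standard Gaussian prior.

### 2.2 Denoising distributions and the cost model

Fix $\sigma^2<1/\alpha$ and put $m=\sigma^{-2}-\alpha>0$. For $s\in[0,1]$ define the tempered denoising distribution

$$
p_s(dx\mid z)\ \propto\ \exp\Big\{-s\ell(x)-\frac{|x-z|^2}{2\sigma^2}\Big\}\pi(dx).
\tag{2.1}
$$

By Assumption 1, it is $m$-strongly log-concave for all $s$ and $z$. The cases $s=0$ and $s=1$ are the laws of $X$ given $X+\sigma\xi=z$ under the prior and under the posterior.

The *cost* of an algorithm is its number of evaluations of $\ell$. Our sampler uses the prior only through draws from $\pi$ and from the strongly log-concave laws proportional to $e^{-|x-z|^2/2\tau}\pi(dx)$ with $\tau\le\sigma^2$. The number of these draws is of the same order as the cost. The lower bounds allow full knowledge of $\pi$, unlimited computation, and an oracle that also returns all existing derivatives of $\ell$.

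## 3 Denoising with Regeneration from the Prior

### 3.1 The transition

Rejection sampling waits until a prior draw lands inside a mode. With denoising, it suffices for a noisy prior draw to reach a point where the smoothed mode outweighs the smoothed prior. The correct weight of the mode is then recovered from the time the chain takes to leave it again. Entering and leaving are both rare events, but their waiting times add instead of multiplying.

To implement this, we adjoin to $\mathbb R^d$ a state $*$ that stands for the prior. Put $n=\lceil1+G^2/m\rceil$.

> **Algorithm 1 (One transition with weight $w>0$).**
>
> *Input:* a state $S\in\mathbb R^d\cup\{*\}$.
>
> 1. If $S=*$, set $J=0$ and draw $X\sim\pi$. Otherwise set $J=1$ and $X=S$.
> 2. Set $z=X+\sigma\xi$.
> 3. Draw independent $x_k\sim p_{(k+J)/n}(\cdot\mid z)$ for $k=0,\dots,n-1$, and set $W=w\exp\{-\frac1n\sum_k\ell(x_k)\}$.
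> 4. With probability $W/(1+W)$, return a fresh draw from $p_1(\cdot\mid z)$. Otherwise return $*$.

**Proposition 3.1 (Invariance).** *Let $\rho=wZ$. Algorithm 1 is reversible with respect to $\nu_w=(\delta_*+\rho q)/(1+\rho)$.*

The proof is in Appendix B.1. In particular, the Monte Carlo average in step 3 introduces no bias.

### 3.2 Mixing from overlap

For a Borel set $A$, define

$$
q^A_\sigma(z)=\int_A\varphi_\sigma(z-x)\,q(dx),\qquad \mathrm{Ov}(A)=\int\min\{q_\sigma^A(z),\pi_\sigma(z)\}\,dz .
$$

For $\gamma\in(0,1]$ and $\zeta\ge0$, we say that *$(\gamma,\zeta)$-overlap* holds if

$$
\mathrm{Ov}(A)\ge\gamma\,\{q(A)-\zeta\}\qquad\text{for every }A.
\tag{3.1}
$$

Since $q\le\kappa\pi$, this always holds with $\gamma=1/\kappa$. We may therefore assume $\gamma\ge1/\kappa$.

**Proposition 3.2 (Mixing).** *Suppose that Assumptions 1 and 2 and (3.1) hold, and that $wZ\le2$. The chain started at $S_0=*$ satisfies*

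$$
\chi^2\big(\mathrm{Law}(S_k)\,\|\,\nu_w\big)\le2e^{-\gamma k/16}+9\zeta .
$$

The proof is in Appendix B.2. The rate is linear in $\gamma$. Cheeger's inequality would give only $\gamma^2$, which would double the final exponent.

### 3.3 The complete sampler

The draws in steps 3 and 4 can be made at a cost that does not depend on $d$.

**Proposition 3.3 (Denoising).** *Under Assumptions 1 and 2, for all $s$, $z$ and $\delta\in(0,1)$, one can sample $p_s(\cdot\mid z)$ within total variation $\delta$ using $O(n\log^3(2n/\delta))$ evaluations of $\ell$.*

The proof is in Appendix B.3. The unknown evidence is handled by doubling $w$. For $\varepsilon\in(0,1)$, put

$$
r=\lceil\log_2(4/\varepsilon)\rceil,\qquad R=r\,(1+\lceil\log_2\kappa\rceil),\qquad K=\big\lceil16\gamma^{-1}\log(16R^2/\varepsilon^2)\big\rceil .
$$

> **Algorithm 2 (Posterior sampling).**
>
> 1. For $j=0,1,\dots,\lceil\log_2\kappa\rceil$ in this order, make $r$ independent runs of Algorithm 1 with $w=2^j$. Each run starts at $*$ and has $K$ transitions.
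> 2. Return the first final state that differs from $*$. If there is none, return a prior draw.

**Proposition 3.4 (Cost).** *Suppose that Assumptions 1 and 2 hold, and that (3.1) holds with $\zeta\le\varepsilon^2/(72R^2)$. Implemented with Proposition 3.3, Algorithm 2 returns a sample within total variation $\varepsilon$ of $q$ at cost $O\big(\gamma^{-1}n^2\log^6(n\kappa/\varepsilon)\big)$.*

The proof is in Appendix B.4.

## 4 Convergence Guarantee and Optimality

### 4.1 The overlap inequality

The next estimate shows that smoothing raises the overlap well above $1/\kappa$. It uses nothing about the posterior except $q\le\kappa\pi$.

**Proposition 4.1 (Overlap).** *Let $q\le\kappa\pi$ be a probability measure and let $\sigma>0$.*

*(i) Suppose that $\pi$ is a finite mixture, with weights at least $\beta$, of measures satisfying $\mathrm T_2(C)$. For every $\vartheta>\theta_{\rm T}(C/\sigma^2)$, condition (3.1) holds with $\zeta=0$ and $\gamma=c\beta\kappa^{-\vartheta}$. Here $c>0$ depends only on $\vartheta$ and $C/\sigma^2$.*

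*(ii) If the components satisfy $\mathrm{LSI}(C)$, the same holds for every $\vartheta>\theta_{\rm LS}(C/\sigma^2)$.*

*(iii) If $\int e^{|x|^2/V^2}d\pi\le C_{\rm SG}$, then for every $\zeta\in(0,1)$, condition (3.1) holds with*

$$
\gamma=\frac12\,\Phi\Big(-\frac{V}{2\sigma}\Big\{\sqrt{\log(\kappa C_{\rm SG}/\zeta)}+\sqrt{\log(2C_{\rm SG})}\Big\}\Big).
$$

The proof is in Appendix C.

### 4.2 Upper bounds

Write $\Gamma=1+G^2/\alpha$.

**Theorem 4.2 (Convergence of posterior sampling).** *Suppose that Assumptions 1 and 2 hold, and that $\pi$ is a finite mixture, with weights at least $\beta$, of measures satisfying $\mathrm T_2(C)$. Put $\lambda=\alpha C$. For all $\eta>0$ and $\varepsilon\in(0,1)$, Algorithm 2 with a suitable $\sigma$ samples $q$ within total variation $\varepsilon$ using at most*

$$
c(\lambda,\eta)\;\beta^{-1}\,\kappa^{\theta_{\rm T}(\lambda)+\eta}\;\Gamma^2\log^6(\Gamma\kappa/\varepsilon)
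$$

*evaluations of $\ell$. If the components satisfy $\mathrm{LSI}(C)$, then $\theta_{\rm T}$ can be replaced by $\theta_{\rm LS}$.*

A prior with a single component corresponds to $\beta=1$.

**Corollary 4.3 (Sub-Gaussian priors).** *Suppose that Assumptions 1 and 2 hold and that $\int e^{|x|^2/V^2}d\pi\le C_{\rm SG}$. For all $\eta>0$ and $\varepsilon\in(0,1)$, Algorithm 2 with a suitable $\sigma$ samples $q$ within total variation $\varepsilon$ at cost at most*

$$
c(\alpha V^2,C_{\rm SG},\eta)\,(\kappa/\varepsilon^2)^{\alpha V^2/8+\eta}\;\Gamma^2\log^6(\Gamma\kappa/\varepsilon).
$$

Both results are proved in Appendix C.3.

### 4.3 Optimality

Rescaling space leaves $\lambda=\alpha C$ unchanged, so we normalize $C=1$. Let $\mathsf Q_{\rm T}(\kappa,\lambda)$ be the least number of evaluations with which a randomized algorithm can sample $q$ within total variation $1/4$, uniformly over the following problems:

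- the dimension is arbitrary;
- the prior is known and satisfies $\mathrm T_2(1)$;
- Assumptions 1 and 2 hold with $\alpha=\lambda$ and $G=\log\kappa$.

Define $\mathsf Q_{\rm LS}$ in the same way for priors satisfying $\mathrm{LSI}(1)$, and $\mathsf Q_{\rm G}$ for $\pi=N(0,I_d)$. Then $\mathsf Q_{\rm G}\le\mathsf Q_{\rm LS}\le\mathsf Q_{\rm T}$. The choice of $G$ is immaterial: the upper bounds allow any $G=\kappa^{o(1)}$, and the hard instances have $G=O(\sqrt{\log\kappa})$.

**Theorem 4.4 (The optimal power of the condition number).** *Fix $\lambda$ and let $\kappa\to\infty$.*

*(i) For every $\lambda>1$,*

$$
\mathsf Q_{\rm T}(\kappa,\lambda)=\kappa^{\theta_{\rm T}(\lambda)+o(1)}.
$$

*(ii) For every $\lambda>0$,*

$$
\kappa^{\frac{\lambda}{1+\lambda}\theta_{\rm LS}(\lambda)-o(1)}\le\mathsf Q_{\rm G}(\kappa,\lambda)\le\mathsf Q_{\rm LS}(\kappa,\lambda)\le\kappa^{\theta_{\rm LS}(\lambda)+o(1)}.
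$$

*(iii) For $0<\lambda\le1$,*

$$
\kappa^{\lambda/300-o(1)}\le\mathsf Q_{\rm G}(\kappa,\lambda)\le\mathsf Q_{\rm T}(\kappa,\lambda)\le\kappa^{\lambda/4+o(1)}.
$$

The proof is in Appendix D. The hard instances for (ii) and (iii) have dimension $O(\log^2\kappa)$. Those for (i) have dimension about $\kappa^{\theta_{\rm T}(\lambda)}$, so the exact optimality in (i) concerns bounds that hold uniformly in the dimension.

**Remark 4.5 (The comparison in Table 1).** Take $\pi=N(0,1)$ and $\ell(x)=\frac{1+\lambda}2(D^2-x^2)_+$, with $D\to\infty$. Assumptions 1 and 2 hold with $\alpha=\lambda$, $G=(1+\lambda)D$ and $\kappa=1/\{2\Phi(-D)\}$.

On $[-D,D]$ the posterior density is $O(De^{-\lambda(D^2-x^2)/2})$. For $0\le\sigma^2\le1/\lambda$ we also have $\mathbb P(|x+\sigma\xi|\le1)\le e^{-\lambda(|x|-1)_+^2/2}$. Hence $q_\sigma([-1,1])\le\kappa^{-\lambda+o(1)}$. Since $q_\sigma$ is symmetric, the test function $\max\{-1,\min(x,1)\}$ shows that its Poincaré constant is at least $\kappa^{\lambda-o(1)}$. Thus Langevin dynamics has this relaxation time at every noise level $\sigma^2\le1/\alpha$.

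For a standard Gaussian prior, another elementary option is rejection from the log-concave law proportional to $e^{-\ell/(1+\lambda)}\pi$. By Jensen's inequality, its acceptance probability is at least $Z^{\lambda/(1+\lambda)}$.

## 5 Discussion

Efficient use of a log-concave denoiser does not require the smoothed posterior to be easy for Langevin dynamics. It is enough that each part of the smoothed posterior overlaps the smoothed prior. This removes the duality window, lowers the cost to a power of $\kappa$ strictly below one, and is optimal for Talagrand priors when $\lambda>1$.

Several questions remain. First, the exact exponent is open for Gaussian and log-Sobolev priors, and for Talagrand priors with $\lambda\le1$. Second, the exponent in Theorem 4.4(i) may drop if factors polynomial in $d$ are allowed. Third, our setting differs from that of Chang et al. (2025): we require a semi-log-concave prior and a Lipschitz $\ell$, and we treat the prior as given, whereas they track the error of a learned score. Finally, $\kappa$ is often exponential in the number of measurements. Theorem 4.4 shows that curvature and concentration bounds alone cannot remove this growth.

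## Outline of Appendices

Appendix A reviews related work. Appendix B proves the propositions of Section 3. Appendix C proves the overlap inequality and the upper bounds. Appendix D proves Theorem 4.4. Appendix E states the known results (E1)–(E5) used in the proofs.

## A Related Work

**Diffusion Monte Carlo.** The closest work is Chang et al. (2025), from which we take the setting, the condition number and the noise ceiling $\sigma^2<1/\alpha$. An earlier duality appears in Grenioux et al. (2024). Later analyses of related schemes include Wainwright (2025) and Kellermann (2026). He et al. (2025) obtain polynomial bounds when the score is $O(1)$-Lipschitz along the whole diffusion, whereas Assumption 1 concerns only the unsmoothed laws. H. Chen, Liu and Yang (2026) bound the spectral gap of a chain built from diffusion paths for mixtures of Poincaré components. We know of no earlier result giving either exponent in (1.1).

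**Complexity bounds.** The cost of importance sampling was characterized by Agapiou et al. (2017) and Chatterjee and Diaconis (2018). Hairer, Stuart and Vollmer (2014) proved dimension-free spectral gaps for Gaussian priors. Lower bounds based on a hidden mode appear in Ge, Lee and Risteski (2018) and He and Zhang (2025). The latter determine the complexity of smooth non-log-concave sampling up to constants in an exponent linear in $d$, and our Appendix D.4 is a construction of that kind. Gupta et al. (2024) prove cryptographic hardness for general diffusion priors.

**Ingredients of the sampler.** Alternating noising and denoising is the proximal sampler of Lee, Shen and Tian (2021), which W. Chen et al. (2024) applied to multimodal targets. The artificial state $*$ follows Brockwell and Kadane (2005). Step 3 is annealed importance sampling (Neal, 2001), used inside a reversible move as in Nilmeier et al. (2011). Proposition 3.3 adapts the approach of Gopi, Lee and Liu (2022) to a nonconvex $\ell$. The role of overlap is classical in free-energy estimation (Bennett, 1976) and in tempering (Woodard, Schmidler and Huber, 2009).

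**Ingredients of the analysis.** Appendix B.2 is a level-set argument in the style of Maz'ya's capacity inequalities. The Lipschitz property of $\Phi^{-1}$ of a smoothed indicator is known from Bakry and Ledoux (1996) and from randomized smoothing (Cohen, Rosenfeld and Kolter, 2019). Conditional tail bounds under transport inequalities, and the contraction from the exponential law used in Appendix D.2, appear in Gozlan (2007). Measures satisfying $\mathrm T_2$ but no log-Sobolev inequality were first constructed by Cattiaux and Guillin (2006).

## B Proofs of Propositions in Section 3

### B.1 Proof of Proposition 3.1

Let $S\sim\nu_w$, and let $\omega=(z,x_0,\dots,x_{n-1})$ be the result of steps 1–3. Put $\Lambda_s(z)=\int e^{-s\ell}\,dp_0(\cdot\mid z)$. Then $p_s=e^{-s\ell}p_0/\Lambda_s$ and $q_\sigma=\Lambda_1\pi_\sigma/Z$.

Let $P_J^z=\bigotimes_{k<n}p_{(k+J)/n}(\cdot\mid z)$. The normalizing constants telescope, so

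$$
\frac{dP_1^z}{dP_0^z}=\frac1{\Lambda_1(z)}\exp\Big\{-\frac1n\sum_k\ell(x_k)\Big\}.
$$

Consequently $\rho\,q_\sigma(z)P_1^z=W\,\pi_\sigma(z)P_0^z$. This says that $\mathbb P(S\ne*\mid\omega)=W/(1+W)$. Given $\omega$ and $S\neq *$, the law of $S$ is $p_1(\cdot\mid z)$.

Step 4 therefore draws from the conditional law of $S$ given $\omega$. The old and new states are conditionally independent and identically distributed given $\omega$, which proves reversibility. ∎

### B.2 Proof of Proposition 3.2

*Step 1. The annealing draws lose at most half of the overlap.* By (E1),

$$
\mathrm{KL}(p_s\|p_{s'})\le\frac{(s-s')^2G^2}{2m}.
\tag{B.1}
$$

Hence $\mathrm{KL}(P_0^z\|P_1^z)\le G^2/(2mn)\le1/2$, and Pinsker's inequality gives $\int\min(P_0^z,P_1^z)\ge1/2$.

Let $\mathbb P_J$ denote the law of $(S,\omega)$ given $J$. For every $A\subset\mathbb R^d$ and every set $E$ of values of $\omega$,

$$
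\mathbb P_0(\omega\in E)+\rho\,\mathbb P_1(S\in A,\ \omega\notin E)\ \ge\ \frac12\int\min(\pi_\sigma,\rho q_\sigma^A)\ \ge\ \frac\rho4\,\mathrm{Ov}(A),
\tag{B.2}
$$

where the last inequality uses $\rho\le2$.

*Step 2. A variance inequality.* Let $f$ be a function of the state with $f(*)=0$ and $|f|\le3$. Put $g(\omega)=\mathbb E\{f(S)\mid\omega\}$. For real numbers $f$ and $g$,

$$
\int_0^\infty2t\,\mathbf 1\{|g|\le t<|f|/2\}\,dt=(f^2/4-g^2)_+\le(f-g)^2,
$$

because $(f-g)^2-3(f^2/4-g^2)=(f/2-2g)^2$. Combining this with (B.2) and (3.1),

$$
\begin{aligned}
(1+\rho)\,\mathbb E\{f(S)-g(\omega)\}^2
&=\mathbb E_0\,g^2+\rho\,\mathbb E_1(f-g)^2\\
&\ge\int_0^{3/2}2t\,\big\{\mathbb P_0(|g|>t)+\rho\,\mathbb P_1(|f|>2t,\ |g|\le t)\big\}\,dt\\
&\ge\frac{\rho\gamma}4\int_0^{3/2}2t\,\{q(|f|>2t)-\zeta\}\,dt
=\frac{\rho\gamma}{16}\Big(\int f^2dq-9\zeta\Big).
\end{aligned}
$$

Since $\mathrm{Var}_{\nu_w}f\le\frac\rho{1+\rho}\int f^2dq$, we obtain

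$$
\mathbb E\{f(S)-g(\omega)\}^2\ge\frac\gamma{16}\,(\mathrm{Var}_{\nu_w}f-9\zeta).
\tag{B.3}
$$

Neither side changes when a constant is added to $f$. So (B.3) holds for every $f$ with values in $[0,3]$.

*Step 3. Iteration.* Let $f_k$ be the density of $\mathrm{Law}(S_k)$ with respect to $\nu_w$. Then $f_0=(1+\rho)\mathbf 1_{\{*\}}$ has values in $[0,3]$ and variance $\rho\le2$. By reversibility, $f_{k+1}(S)=\mathbb E\{g_k(\omega)\mid S\}$, where $g_k=\mathbb E\{f_k(S)\mid\omega\}$. Thus every $f_k$ has values in $[0,3]$, and

$$
\mathrm{Var}\,f_{k+1}\le\mathrm{Var}\,g_k=\mathrm{Var}\,f_k-\mathbb E(f_k-g_k)^2 .
$$

By (B.3), $\mathrm{Var}\,f_{k+1}-9\zeta\le(1-\gamma/16)(\mathrm{Var}\,f_k-9\zeta)$. The claim follows by induction. ∎

### B.3 Proof of Proposition 3.3

Fix $s$ and $z$. Let $L\ge1$ be chosen below, and put $h=1/(2mnL)$, so that $G^2h\le1/(2L)$.

Run the proximal sampler for $p_s$ with step size $h$, started from $p_0$. By (B.1), the initial relative entropy is at most $n/2$. By (E4) and Pinsker's inequality, $k=\lceil2nL\log(n/\delta^2)\rceil$ exact steps give total variation error at most $\delta/2$.

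Each step needs a draw from the law proportional to $e^{-s\ell}\mu$, where $\mu(dx)\propto e^{-|x-v|^2/2h}p_0(dx\mid z)$ for some $v$. The measure $\mu$ is a prior denoising law, and it is $(1/h)$-strongly log-concave. By (E1), the function $F=s\ell-\int s\ell\,d\mu$ satisfies $\int e^{tF}d\mu\le e^{t^2/4L}$ for all real $t$. Hence

$$
\mu(\pm F>1)\le e^{-L},\qquad
\int_{F<-1}e^{-F}d\mu\le e^{1-2L}\int e^{-2LF}d\mu\le e^{1-L}.
\tag{B.4}
$$

Draw a pilot point $x^\circ\sim\mu$. Then draw proposals $x\sim\mu$ and accept each with probability $\min\{1,e^{s\ell(x^\circ)-s\ell(x)-2}\}$. Except with probability $2e^{-L}$, we have $|F(x^\circ)|\le1$. On that event:

- The minimum truncates only where $F(x)<-1$. Since $\int e^{-F}d\mu\ge1$, (B.4) shows that the accepted point has the desired law up to total variation $e^{1-L}$.
- Each proposal is accepted with probability at least $e^{-4}\mu(F\le1)\ge e^{-4}/2$. Stopping after $O(L)$ proposals therefore adds an error of at most $e^{-L}$.

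The total error is $\delta/2+O(ke^{-L})$, and the cost is $O(kL)$. Taking $L$ to be a large constant multiple of $\log(2n/\delta)$ completes the proof. ∎

### B.4 Proof of Proposition 3.4

First suppose that all denoising draws are exact. Let $j^*$ be the least $j\ge0$ with $2^jZ\ge1$. Then $j^*\le\lceil\log_2\kappa\rceil$, and $2^jZ\le2$ for all $j\le j^*$.

By Proposition 3.2, each run with $j\le j^*$ ends with $\chi^2$-divergence at most $\varepsilon^2/(4R^2)$ from $\nu_{2^j}$. Its total variation error is thus at most $\varepsilon/(4R)$. Replacing all these final states by independent exact draws changes the output law by at most $\varepsilon/4$.

After this replacement, the output has law $q$ conditionally on being produced by a run with $j\le j^*$. Each run with $j=j^*$ ends at $*$ with probability at most $1/2$. So this event fails with probability at most $2^{-r}\le\varepsilon/4$.

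There are at most $RK(n+1)$ denoising draws. Making each with accuracy $\varepsilon/\{2RK(n+1)\}$ adds at most $\varepsilon/2$ to the error. With $L=\log(n\kappa/\varepsilon)$ we have $R=O(L^2)$ and $K=O(L/\gamma)$, and each draw costs $O(nL^3)$. ∎

## C Proofs of the Overlap Inequality and the Upper Bounds

### C.1 Relative tail bounds

We need concentration estimates that are proportional to the mass of the starting set.

**Lemma C.1.** *Let $\mu$ be an absolutely continuous probability measure, let $F$ be $C^{-1/2}$-Lipschitz, and put $T(s)=\mu(F>s)$. Suppose $T(0)\le1/2$, and let $s>0$.*

*(a) If $\mu$ satisfies $\mathrm T_2(C)$, then*

$$
T(s)\le T(0)\,\frac{e^{\sqrt2s}-1}{e^{s^2/2}-1}.
$$

*(b) For each $\eta\in(0,1)$ there is a number $g_\eta$ with the following property. If $\mu$ satisfies $\mathrm{LSI}(C)$ and $T(0)\le e^{-g^2/2}$ for some $g\ge g_\eta$, then*

$$
T(s)\le T(0)\,e^{-g\Delta-\Delta^2/2},\qquad\Delta=(1-\eta)\lfloor s\rfloor .
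$$

*Proof.* (a) Put $T=T(0)$ and $h=\min(F_+,s)$. The Poincaré inequality in (E1) gives $\mathrm{Var}_\mu h\le T$. By the Cauchy–Schwarz inequality,

$$
(\mathbb Eh)^2\le T\,\mathbb Eh^2\le T\{T+(\mathbb Eh)^2\},
$$

so $\mathbb Eh\le\sqrt2\,T$.

The function $f=sh$ is nonnegative and $sC^{-1/2}$-Lipschitz. Its infimum convolution in (E2) is therefore at least $\max(0,f-s^2/2)$, which equals $s^2/2$ on $\{F>s\}$. By (E2) and the convexity of the exponential,

$$
1+T(s)(e^{s^2/2}-1)\le e^{\sqrt2sT}\le1+T(e^{\sqrt2s}-1).
$$

(b) Write $T(j)=e^{-u_j^2/2}$ for integers $j\ge0$. We may assume $T(\lfloor s\rfloor)>0$. Suppose $j<\lfloor s\rfloor$ and $u_j\ge4$. Put $k=u_j/2-1\ge1$ and $f=e^{k(F-j)_+}-1$, which lies in $L^2(\mu)$ by (E1).

Since $f$ vanishes outside a set of mass $T(j)$, Jensen's inequality gives $\mathrm{Ent}_\mu(f^2)\ge\frac12u_j^2\|f\|_2^2$. The log-Sobolev inequality then yields

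$$
\frac{u_j}2\|f\|_2\le k\,\|(f+1)\mathbf 1_{\{F>j\}}\|_2\le k\,\big(\|f\|_2+\sqrt{T(j)}\big).
$$

Thus $\|f\|_2\le k\sqrt{T(j)}$. By Markov's inequality,

$$
T(j+1)\le T(j)\frac{k^2}{(e^k-1)^2}\le T(j)\,u_j^2e^{2-u_j}.
$$

Equivalently, $u_{j+1}^2\ge u_j^2+2u_j-4-4\log u_j$. This implies $u_{j+1}\ge u_j+1-\eta$ whenever $u_j\ge g_\eta$, for a suitable $g_\eta\ge4$. By induction $u_{\lfloor s\rfloor}\ge u_0+\Delta$, and $u_0\ge g$ gives the claim. ∎

### C.2 Proof of Proposition 4.1

*Step 1. Reduction to one Lipschitz function.* Fix $A$ and let $B=\{q_\sigma^A>\pi_\sigma\}$. If $B$ is Lebesgue null, then $\mathrm{Ov}(A)=q(A)$ and there is nothing to prove. The complement of $B$ is never null, because $\int q_\sigma^A\le\int\pi_\sigma$. We may therefore define the finite function

$$
u(x)=\Phi^{-1}\{\mathbb P(x+\sigma\xi\in B)\}.
$$

The Neyman–Pearson lemma for two Gaussian shifts gives $\mathbb P(x'+\sigma\xi\in B)\le\Phi(u(x)+|x-x'|/\sigma)$. So $u$ is $(1/\sigma)$-Lipschitz. For every $b>0$,

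$$
\mathrm{Ov}(A)=\int\Phi(u)\,d\pi+\int_A\Phi(-u)\,dq\ \ge\ \int\Phi(u)\,d\pi+\Phi(-b)\big\{q(A)-\kappa\,\pi(u>b)\big\}.
\tag{C.1}
$$

*Step 2. A bound for each mixture component.* In cases (i) and (ii), put $\lambda=C/\sigma^2$ for the rest of this subsection. Let $\theta$ denote $\theta_{\rm T}(\lambda)$ or $\theta_{\rm LS}(\lambda)$, respectively. Choose $\theta'\in(\theta,\vartheta)$ and set

$$
b=\sqrt{2\theta'\log\kappa}.
$$

The inequality $q\le\kappa\pi$ persists when $\kappa$ is increased. At the price of the constant $c$, we may thus assume that $\kappa$ is large in terms of $\lambda$ and $\vartheta$.

Let $\mu$ be a component, and suppose that $\delta:=\int\Phi(u)\,d\mu\le\Phi(-b)/2$. We claim that

$$
\kappa\,\Phi(-b)\,\mu(u>b)\le\delta .
\tag{C.2}
$$

Let $t\in[0,1]$. The function $x\mapsto e^{x^2/2}\Phi(-x)$ is decreasing, so Markov's inequality gives

$$
\mu(u>-tb)\le\frac\delta{\Phi(-tb)}\le\frac{\delta}{\Phi(-b)}\,e^{-(1-t^2)b^2/2}\le\frac12\,e^{-(1-t^2)b^2/2}.
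\tag{C.3}
$$

Apply Lemma C.1 to $F=(u+tb)/\sqrt\lambda$ and $s=(1+t)b/\sqrt\lambda$. Then $\{F>0\}=\{u>-tb\}$ and $\{F>s\}=\{u>b\}$.

In case (i), part (a) of the lemma and (C.3) give

$$
\Phi(-b)\,\mu(u>b)\le\delta\exp\Big\{-\frac{b^2}2\Big[1-t^2+\frac{(1+t)^2}\lambda\Big]+O(b)\Big\}.
$$

Take $t=1$ if $\lambda\le2$, and $t=1/(\lambda-1)$ otherwise. The bracket is then $4/\lambda$ or $\lambda/(\lambda-1)$, respectively. In both cases it equals $1/\theta$.

In case (ii), take $t=(1+\lambda)^{-1/2}$ and use part (b) with $g=b\sqrt{1-t^2}$. Since $g\to\infty$ and $\eta$ is arbitrary,

$$
\Phi(-b)\,\mu(u>b)\le\delta\exp\Big\{-(1-o(1))\frac{b^2}2\Big[\sqrt{1-t^2}+\frac{1+t}{\sqrt\lambda}\Big]^2\Big\}.
$$

The squared bracket is $(1+\sqrt{1+\lambda})^2/\lambda=1/\theta$.

In both cases the right-hand side is $\delta\kappa^{-\theta'/\theta+o(1)}$, where the error term depends only on $\lambda$ and $b$. Since $\theta'>\theta$, this proves (C.2).

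*Step 3. Proof of (i) and (ii).* If $\int\Phi(u)\,d\pi\ge\beta\Phi(-b)/2$, the identity in (C.1) gives $\mathrm{Ov}(A)\ge\frac12\beta\Phi(-b)q(A)$.

Otherwise every component satisfies the hypothesis of Step 2. Averaging (C.2) over the components gives $\kappa\Phi(-b)\pi(u>b)\le\int\Phi(u)\,d\pi$. Then (C.1) yields $\mathrm{Ov}(A)\ge\Phi(-b)q(A)$.

Finally, $\Phi(-b)/2\ge\kappa^{-\vartheta}$ for large $\kappa$.

*Step 4. Proof of (iii).* Put

$$
r_0=V\sqrt{\log(2C_{\rm SG})},\qquad r_1=V\sqrt{\log(\kappa C_{\rm SG}/\zeta)},\qquad b=\frac{r_0+r_1}{2\sigma}.
$$

Markov's inequality gives $\pi(|x|\le r_0)\ge1/2$ and $\kappa\,\pi(|x|>r_1)\le\zeta$. If $u\ge-b$ on $\{|x|\le r_0\}$, then $\mathrm{Ov}(A)\ge\Phi(-b)/2$. Otherwise the Lipschitz bound forces $u\le b$ on $\{|x|\le r_1\}$, and (C.1) gives $\mathrm{Ov}(A)\ge\Phi(-b)\{q(A)-\zeta\}$. ∎

### C.3 Proof of Theorem 4.2 and Corollary 4.3

Take $\sigma^2=(1-\tau)/\alpha$ with $\tau\in(0,1)$, so that $n=O(\Gamma/\tau)$.

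For the theorem, let $\theta$ be the relevant function in (1.1). By continuity, we can choose $\tau=\tau(\lambda,\eta)$ with $\theta(\lambda/(1-\tau))<\theta(\lambda)+\eta$. Apply Proposition 4.1 with $\vartheta=\theta(\lambda)+\eta$, and then Proposition 3.4.

For the corollary, apply Proposition 4.1(iii) with $\zeta=\varepsilon^2/(72R^2)$. With $C_{\rm SG}$ fixed and $\kappa/\varepsilon^2\to\infty$,

$$
\log(1/\gamma)=(1+o(1))\,\frac{\alpha V^2}{8(1-\tau)}\log(\kappa/\varepsilon^2).
$$

Choose $\tau$ small and apply Proposition 3.4. ∎

## D Proof of Theorem 4.4

The upper bounds follow from Theorem 4.2. For the lower bounds, note that each $\mathsf Q$ is nondecreasing in $\kappa$. It therefore suffices to treat a sequence of values of $\kappa$ whose consecutive logarithms have ratio tending to one.

### D.1 Hiding a mode

For a differentiable convex function $F$, write $D_F(x,x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle$.

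**Lemma D.1.** *Let $\pi\propto e^{-U}$ with $U+\frac\alpha2|\cdot|^2$ convex. Let $F$ be convex with $M$-Lipschitz gradient. Let $N>0$, and let $\ell_\circ\ge N$ be a bounded $G_\circ$-Lipschitz function such that $U+\ell_\circ+\frac\alpha2|\cdot|^2-F$ is convex. Put $q_\circ\propto e^{-\ell_\circ}\pi$.*

*Let $(A_i)$ be compact sets with $e^Nq_\circ(A_i)\ge4$, and put*

$$
H_i=\Big\{x':\min_{x\in A_i}D_F(x,x')\le N\Big\}.
$$

*Suppose that a random index $I$ satisfies $\mathbb P(x\in H_I)\le p$ for every $x$.*

*Then there are functions $\ell_i$ satisfying Assumptions 1 and 2, with $G=G_\circ+\sqrt{2MN}$ and any $\kappa\ge e^{\sup\ell_\circ}$, such that sampling all their posteriors within total variation $1/4$ needs at least $1/(2p)-1$ evaluations.*

*Proof.* Let $F_i$ be the largest convex function below $F-N\mathbf 1_{A_i}$, and put $\psi_i=F-F_i$. Since $F-N$ is convex, $0\le\psi_i\le N$, and $\psi_i=N$ on $A_i$. If $x'\notin H_i$, the tangent plane of $F$ at $x'$ lies below $F-N\mathbf 1_{A_i}$, so $\psi_i(x')=0$.

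The function $\psi_i$ is locally Lipschitz. At each point $x$ of differentiability,

$$
0\le\psi_i(x+v)\le N+\langle\nabla\psi_i(x),v\rangle+\tfrac M2|v|^2\qquad\text{for all }v.
$$

Taking $v=-\nabla\psi_i(x)/M$ gives $|\nabla\psi_i|^2\le2MN$. Hence $\ell_i=\ell_\circ-\psi_i$ satisfies both assumptions. Its posterior $q_i$ obeys

$$
q_i(H_i^c)\le\frac1{e^Nq_\circ(A_i)}\le\frac14 .
$$

A correct algorithm run on $\ell_I$ thus outputs a point of $H_I$ with probability at least $1/2$.

Suppose the algorithm makes $Q$ evaluations, and run it on $\ell_\circ$ with the same random seed. The queries and the output of this run are independent of $I$. With probability at least $1-(Q+1)p$, they all avoid the closed set $H_I$. In that case the two runs coincide, even if derivatives are returned. Hence $(Q+1)p\ge1/2$. ∎

### D.2 Proof of part (i)

Fix $\alpha\in(1,\lambda)$. Put $\alpha^*=\alpha/(\alpha-1)$ and $C=\lambda/\alpha>1$. We construct instances that satisfy Assumption 1 with this $\alpha$ and whose prior satisfies $\mathrm T_2(C)$. Rescaling by $C^{-1/2}$ then gives the normalization of Section 4.3. Throughout, $a\to\infty$ with all other parameters fixed.

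*Step 1. A potential with a flat point.* Define $v$ on $[0,\infty)$ by $v(0)=0$ and

$$
v'(x)=\begin{cases}\alpha(a-x),&0\le x\le a,\\ \alpha^*(x-a),&a\le x\le\alpha a,\\ x,&x\ge\alpha a.\end{cases}
$$

Then $v'$ is continuous and nonnegative, and $v''\ge-\alpha$. Also $v(a)=\alpha a^2/2$, and $v(x)=x^2/2$ for $x\ge\alpha a$. It follows that $v(2a)=2a^2$ if $\alpha\le2$, and $v(2a)=(\alpha+\alpha^*)a^2/2$ if $\alpha\ge2$. In both cases

$$
v(a)/v(2a)=\theta_{\rm T}(\alpha).
\tag{D.1}
$$

We claim that

$$
v(x')-v(x)\ge\tfrac12(x'-x)^2\qquad\text{for }0\le x\le x'.
\tag{D.2}
$$

If both points lie in the same one of the three intervals, this follows from $\alpha,\alpha^*\ge1$. If $x\le a\le x'\le\alpha a$, it reads $\alpha(a-x)^2+\alpha^*(x'-a)^2\ge(x'-x)^2$. This is the Cauchy–Schwarz inequality, since $1/\alpha+1/\alpha^*=1$. Finally, for $x'\ge\alpha a$ the difference of the two sides has derivative $x\ge0$ in $x'$, which settles the remaining cases.

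*Step 2. The prior.* Let $\tilde v(x)=v(x)+2\sqrt a\,x$, and let $\mu\propto e^{-\tilde v}$ on $[0,\infty)$. Put $g=v'+\sqrt a$. For $a\ge\alpha$,

$$
-\Big(\frac{e^{-\tilde v}}g\Big)'=e^{-\tilde v}\Big(1+\frac{\sqrt a\,g+g'}{g^2}\Big)\ge e^{-\tilde v}.
$$

Integrating from $x$ to $\infty$ shows that $h(x)=-\log\mu((x,\infty))$ satisfies $h'\ge g$. Together with (D.2), this gives

$$
\mu((a,\infty))\le e^{-v(a)},\qquad |h(x')-h(x)|\ge\tfrac12|x'-x|^2+\sqrt a\,|x'-x|.
\tag{D.3}
$$

Choose $\tau\in(0,1)$ with $(1-\tau)^2=1/C$, and let $c_\tau$ be the cost in (E3). For $t\ge\tau^{-2}$ we have $c_\tau(t)\ge(1-\tau)(t-1/\tau)\ge t/C$. For $0\le t\le\tau^{-2}$ we have $c_\tau(t)\ge k_\tau t^2$ for some $k_\tau>0$. By (D.3), for large $a$,

$$
c_\tau\big(|h(x')-h(x)|\big)\ge\frac{|x'-x|^2}{2C}\qquad\text{for all }x,x'\ge0.
\tag{D.4}
$$

The measure $\mu$ is the image of the two-sided exponential law under $t\mapsto h^{-1}(|t|)$. Any $\nu\ll\mu$ lifts through this map to a measure with the same relative entropy. Push forward the coupling supplied by (E3). Since $c_\tau$ is increasing, (D.4) shows that $\mu$ satisfies $\mathrm T_2(C)$.

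By tensorization, $\pi=\mu^{\otimes d}$ also satisfies $\mathrm T_2(C)$. We take $d=\lfloor e^{v(a)}/2\rfloor$.

*Step 3. The hidden modes.* The function $v(x)+\frac\alpha2x^2-\alpha ax$ vanishes on $[0,a]$. Extend it by zero to $x<0$ and call it $B$. Then $B$ is convex and $C^1$, and $1\le B''\le M:=\alpha+\alpha^*$ almost everywhere on $(a,\infty)$.

Put $F(x)=\sum_jB(x_j)$. The function $U+\frac\alpha2|\cdot|^2-F$ is affine on $[0,\infty)^d$ and infinite outside, so it is convex.

Fix $\eta\in(0,1/2)$. Put $D=(2+\eta)a$, $N=v(D)+\eta a^2/2$ and $\ell_\circ\equiv N$. For $1\le i\le d$, let

$$
A_i=\{x:\ x_i\in[D,D+1],\ \ x_j\in[0,a]\text{ for all }j\ne i\}.
$$

By (D.3) and the choice of $d$,

$$
\pi(A_i)\ge\tfrac12\mu([D,D+1])\ge\tfrac12e^{-\tilde v(D+1)}=e^{-v(D)-O(a^{3/2})}.
$$

So $e^N\pi(A_i)\ge4$ for large $a$.

*Step 4. A query sees only boundedly many modes.* Suppose $x'\in H_i$, so that $\sum_jD_B(x_j,x_j')\le N$ for some $x\in A_i$. Put $t_j=(x'_j-a)_+$.

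For $j\ne i$ we have $x_j\le a$, and therefore $D_B(x_j,x'_j)\ge t_j^2/2$. Thus

$$
\sum_{j\ne i}t_j^2\le2N.
\tag{D.5}
$$

For the $i$th coordinate, convexity gives $B(x'_i)\le B'(x'_i)(x'_i-a)$. Since $B'(x'_i)\le Mt_i$ and $x_i-a\le2a$,

$$
N\ge D_B(x_i,x'_i)\ge B(D)-B'(x'_i)(x_i-a)\ge B(D)-2aMt_i .
$$

On the other hand, $B(D)=v(D)+\frac\alpha2D(D-2a)\ge N+\eta a^2/2$. Hence $x'\in H_i$ implies $t_i\ge\eta a/(4M)$.

With (D.5), it follows that each point lies in at most $1+32M^2N/(\eta a)^2=O(1)$ of the sets $H_i$.

*Step 5. Conclusion.* Apply Lemma D.1 with $I$ uniform on $\{1,\dots,d\}$. We have $p=O(1/d)$, $\kappa=e^N$ and $G=O(\sqrt N)$. Therefore

$$
\liminf_{\kappa\to\infty}\frac{\log\mathsf Q_{\rm T}(\kappa,\lambda)}{\log\kappa}\ge\frac{v(a)}{v((2+\eta)a)+\eta a^2/2},
$$

where the right-hand side does not depend on $a$. Let $\eta\downarrow0$, use (D.1), and let $\alpha\uparrow\lambda$. ∎

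### D.3 Proof of part (ii)

Let $D\to\infty$, $d=\lceil D^4\rceil$ and $\pi=N(0,I_d)$. Take $\alpha=\lambda$, $F=\frac{1+\lambda}2|\cdot|^2$ and $\ell_\circ\equiv N=(D+2)^2/2$. For a unit vector $u$, let

$$
A_u=\{x:\ \langle x,u\rangle\in[D,D+1],\ \ |x-\langle x,u\rangle u|\le\sqrt d\}.
$$

The median of a $\chi^2_{d-1}$ variable is less than $d$, so $\pi(A_u)\ge e^{-(D+1)^2/2}/(2\sqrt{2\pi})$. Hence $e^N\pi(A_u)\ge4$ for large $D$.

The set $H_u$ is the neighbourhood of $A_u$ of radius $r=(D+2)/\sqrt{1+\lambda}$. Its points satisfy $\langle x,u\rangle\ge D-r$ and $|x|\le\sqrt d+2D+3$. For $u$ uniform on the sphere, (E5) gives

$$
\log(1/p)\ge\frac{d\,(D-r)^2}{2(\sqrt d+2D+3)^2}=\Big\{\Big(1-\frac1{\sqrt{1+\lambda}}\Big)^2-o(1)\Big\}N .
$$

Apply Lemma D.1 with $\kappa=e^N$, and note that $(1-1/\sqrt{1+\lambda})^2=\frac\lambda{1+\lambda}\theta_{\rm LS}(\lambda)$. ∎

### D.4 Proof of part (iii)

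Let $d\to\infty$, $\pi=N(0,I_d)$, $r^2=384d/\lambda$ and $N=3d$. Take

$$
\alpha=\lambda,\qquad F=\tfrac\lambda2|\cdot|^2,\qquad \ell_\circ(x)=N+\tfrac12(r^2-|x|^2)_+ .
$$

Up to a constant, $U+\ell_\circ=\frac12\max(r^2,|x|^2)$, which is convex. The density of $q_\circ$ is constant on the ball of radius $r$. The ratio of its mass outside this ball to its mass inside is at most

$$
\frac dr\int_0^\infty e^{td/r-tr}\,dt=\frac d{r^2-d}\le1 .
$$

For $|u|\le r/2$, let $A_u$ be the closed ball of radius $r/8$ about $u$. Then $e^Nq_\circ(A_u)\ge(e^3/8)^d/2\ge4$ for $d\ge3$.

Since $\sqrt{2N/\lambda}=r/8$, the set $H_u$ is the ball of radius $r/4$ about $u$. For $u$ uniform in the ball of radius $r/2$, we may therefore take $p=2^{-d}$.

Finally, $\sup\ell_\circ\le195d/\lambda$. Apply Lemma D.1 with $\log\kappa=195d/\lambda$ and $G=O(\sqrt{\log\kappa})$. The resulting exponent is $\lambda\log2/195>\lambda/300$. ∎

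## E Auxiliary Results

**(E1)** An $m$-strongly log-concave measure satisfies $\mathrm{LSI}(1/m)$. Under $\mathrm{LSI}(C)$, every $L$-Lipschitz $f$ satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{CL^2t^2/2}$ (Bakry, Gentil and Ledoux, 2014). Moreover, $\mathrm{LSI}(C)$ implies $\mathrm T_2(C)$, and $\mathrm T_2(C)$ implies $\mathrm{Var}f\le C\,\mathbb E|\nabla f|^2$ (Otto and Villani, 2000).

**(E2)** (Bobkov and Götze, 1999.) If $\mu$ satisfies $\mathrm T_2(C)$, then for every bounded measurable $f$,

$$
\int\exp\Big(\inf_{x'}\Big\{f(x')+\frac{|x-x'|^2}{2C}\Big\}\Big)\mu(dx)\le\exp\int f\,d\mu .
$$

**(E3)** (Talagrand, 1996, Theorem 1.2.) Let $\mu_1(dt)=\frac12e^{-|t|}dt$ and $\tau\in(0,1)$. Put $c_\tau(t)=(\tau^{-1}-1)(e^{-\tau t}-1+\tau t)$ for $t\ge0$. Every probability measure $\nu$ has a coupling $(T,T')$ with $\mu_1$ such that $\mathbb E\,c_\tau(|T-T'|)\le\mathrm{KL}(\nu\|\mu_1)$. The same paper shows that $\mathrm T_2(C)$ is preserved under products.

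**(E4)** (Y. Chen et al., 2022, Theorem 3.) One step of the proximal sampler for $p$, with step size $h$, sets $v=x+\sqrt h\,\xi$ and draws from the law proportional to $e^{-|x'-v|^2/2h}p(dx')$. If $p$ is $m$-strongly log-concave, each step multiplies the relative entropy to $p$ by at most $(1+mh)^{-2}$. Nonsmooth and extended-valued potentials are covered by monotone approximation.

**(E5)** (Ball, 1997, Lemma 2.2.) If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $x\neq0$, then $\mathbb P(\langle x,u\rangle\ge t|x|)\le e^{-dt^2/2}$ for $t\ge0$.
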